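# A Minimax Formula for the End-to-End Loss of Budgeted Threshold Incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that offers threshold incentives must choose one plan for each of $L$ rider layers and keep its spend inside a budget band, using estimated costs and values. Wu et al. (2026) bound the value lost by $\omega(2E_c)+2E_v$, where $E_c$ and $E_v$ sum the errors of four stages and $\omega(\delta)$ is the value carried by a margin $\delta$ of the band. We characterize the best guarantee of the form $\omega(\delta)+\rho$ for every margin, every band and every statistical model with independent layers and finite data. The result covers all planners, including randomized ones that see the raw pilot. The answer is the largest gap of a linear program posed under three priors that the data cannot separate: one for value and one for each end of the band. At failure probability $1/L$, our upper and lower bounds are the same function, up to shifts of order $\sqrt{L\log L}$ and a constant factor in the permitted separation. For every $L$, we also lower the constant $2$ to $2(1-1/K)$ on systematic value error, with $K$ plans per layer, and to $1$ on sampling error. Both constants are sharp. With a positive synthetic error floor, the pilot and integration stages contribute $O(1/n+1/S)$ per layer to the value term, in place of $O(n^{-1/2}+S^{-1/2})$.

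## 1 Introduction

A threshold incentive pays a courier for reaching a stated number of deliveries or active days. To plan a campaign, a platform sorts its riders into layers and gives each layer one plan from a menu. Total spend has to land in a band fixed by the operator. Neither the spend nor the extra work bought by a plan is known in advance, so both are estimated from history and a short pilot.

Wu et al. (2026) trace the resulting error through four stages: synthetic data, moment matching, integration and decision. Their main theorem says that a planner loses at most the value in a margin of twice the cost error, plus twice the value error. Its matching converse concerns particular worst-case tables and deterministic planners. For randomized planners their bounds differ by a factor of two in the value term, and for the pilot and sampling stages they match in order only. The theorem leaves open what loss is unavoidable for a given pilot, menu and band.

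We answer this question for independent layers. The difficulty is that the same data must both select a portfolio and certify its spend. The layers may all be different, so pooling them does not reveal the law of their data.

**Contributions.** (i) A formula for the minimax trade-off between margin and value loss, with finite-sample upper and lower bounds and a one-layer limit (Section 3). (ii) Sharp constants for randomized planners, valid for any number of layers and without independence (Section 4). (iii) Two consequences of the formula: sampling noise is of second order in the margin as well as in the value, and a pilot over all plans removes the margin term even in narrow bands (Section 4). Proofs are in Appendices A–C.

## 2 Requests, chains and guarantees

**Request.** Layer $l$ has a finite menu $\mathcal A_l$ of $K_l$ plans, with true expected costs $c_l(a)$ and values $v_l(a)$. A portfolio $a=(a_l)$ has $c(a)=\sum_l c_l(a_l)$ and $v(a)=\sum_l v_l(a_l)$. Units, and the origin of each layer's values, are chosen so that all true and estimated entries lie in $[0,1]$. For a band $\mathcal B=[\underline b,\bar b]$ put

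$$\mathcal B_\delta=[\underline b+\delta,\bar b-\delta],\qquad V^\star(\delta)=\max\{v(a):c(a)\in\mathcal B_\delta\},\qquad \omega(\delta)=V^\star(0)-V^\star(\delta).$$

A very negative $\underline b$ gives a sole cap. A *comparator at margin $\delta$* is a portfolio with $c(a)\in\mathcal B_\delta$.

**The four-term bound.** Let $\hat c,\hat v$ be the final tables. The error of a stage is the sum over layers of the largest change it makes to an entry. Let $E_c,E_v$ be the totals over the four stages, and suppose there is a comparator at margin $2E_c$. Proposition 1 of Wu et al. (2026) states that an $\eta$-maximizer $\hat a$ of $\hat v$ subject to $\hat c(\hat a)\in\mathcal B_{E_c}$ has $c(\hat a)\in\mathcal B$ and

$$V^\star(0)-v(\hat a)\le\omega(2E_c)+2E_v+\eta. \tag{1}$$

On their worst-case tables, deterministic planners that always stay in the band lose at least $\omega(2E_c)+2E_v$. Randomized ones lose at least $\omega(2E_c)+E_v$.

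**Chain.** Layer $l$ has an arbitrary nonempty set $\Theta_l$ of possible truths. Each $\theta_l\in\Theta_l$ fixes the tables $c_l,v_l$ and the law of the layer's data $X_l$, which range over a finite set. The data may be the history, pilot and integration draws, or only the final tables. A truth is any $\theta\in\prod_l\Theta_l$, and under it the $X_l$ are independent. We call this model a *chain*. It allows biased tables, unpiloted offers and costs that the data do not identify.

**Guarantee.** A planner sees $X=(X_l)$, may randomize, and either issues a portfolio or abstains. It *attains $(\delta,\rho)$ at level $\alpha$* if two conditions hold.

1. Under every truth, it issues a portfolio with $c(\hat a)\notin\mathcal B$ with probability at most $\alpha$.
2. Under every truth that has a comparator at margin $\delta$, with probability at least $1-\alpha$ it issues a portfolio with $V^\star(0)-v(\hat a)\le\omega(\delta)+\rho$.

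Let $\rho_\alpha(\delta)$ be the infimum of the attainable $\rho$, with $\inf\varnothing=+\infty$. When $E_c,E_v$ bound the errors surely, Eq. (1) supplies one inequality, $\rho_\alpha(2E_c)\le2E_v$. Our object is the whole function $\rho_\alpha$.

## 3 Three priors and the minimax loss

**Rules and priors.** A *rule* $p$ gives each layer a lottery $p_l(\cdot\mid X_l)$ over its menu, based on that layer's data alone. A *prior* $\pi=(\pi_l)$ consists of finitely supported laws on $\Theta_l\times\mathcal A_l$. Independently in each layer, it draws a truth $\theta_l$ and a reference plan $a_l^\circ$, and then draws $X_l$ according to $\theta_l$. Write $c(p,\pi)$ and $v(p,\pi)$ for the expected total cost and value of a rule. Write $c^\circ(\pi)$ and $v^\circ(\pi)$ for those of the reference portfolio.

**The formula.** Take a triple of priors $\boldsymbol\pi=(\pi^0,\pi^1,\pi^2)$, and let $P_l^i$ be the marginal law of $X_l$ under $\pi^i$. The separation of the triple is

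$$d(\boldsymbol\pi)=-\sum_l\log\sum_x\bigl(P_l^0(x)P_l^1(x)P_l^2(x)\bigr)^{1/3}\in[0,\infty].$$

It vanishes exactly when the three priors give the data the same law. Consider the linear program that scores value under the first prior, the cap under the second and the floor under the third:

$$W_s(\boldsymbol\pi)=\max_p\bigl\{v(p,\pi^0):\ c(p,\pi^1)\le\bar b-s,\ \ c(p,\pi^2)\ge\underline b+s\bigr\}.$$

Maxima and suprema over the empty set are $-\infty$. The largest gap of this program is

$$G(\delta,s,t)=\sup\bigl\{v^\circ(\pi^0)-W_s(\boldsymbol\pi):\ c^\circ(\pi^0)\in\mathcal B_\delta,\ d(\boldsymbol\pi)\le t\bigr\}. \tag{2}$$

**Proposition 1 (Three-prior formula).** *Take any chain, any band, any $\delta\ge0$ and $0<\alpha\le1/23$. Put*

$$t_+=\log\frac{(13L)^3}{\alpha},\qquad t_-=\frac13\log\frac1{23\alpha},\qquad\gamma=4\sqrt{Lt_+}.$$

*(i) Upper bound.*
$$\rho_\alpha(\delta)\le G(\delta,\gamma,t_+)+\gamma.$$

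*(ii) Lower bound for all planners.*
$$\rho_\alpha(\delta)\ge G(\delta+\gamma,-\gamma,t_-)-\gamma.$$

*(iii) Limit for identical layers. Let every layer be a copy of one model whose set of possible (data law, cost table, value table) is closed. The truths of different layers may differ. Let $g$ be the function (2) for one layer with band $\mathcal B$, and put $\varphi(s)=g(\delta-s,s,0)$. Then $\varphi$ is nondecreasing. For $L$ layers with band $L\mathcal B$ and $\log(1/\alpha)=o(L)$,*

$$\varphi(0-)\le\liminf_{L\to\infty}\frac{\rho_\alpha(L\delta)}L\le\limsup_{L\to\infty}\frac{\rho_\alpha(L\delta)}L\le\varphi(0+).$$

*In particular, the limit equals $g(\delta,0,0)$ unless $\varphi$ jumps at $0$.*

The lower bound holds on every chain and menu, and it covers planners that use the data of all layers jointly. The remainder $\gamma$ does not depend on the menus, the data spaces or the sets $\Theta_l$. At $\alpha=1/L$ its order $\sqrt{L\log L}$ cannot be reduced (Appendix A.5).

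**Why three priors appear.** If the data cannot separate three accounts of the world, one decision has to serve all three. It must earn value under the first, respect the cap under the second and reach the floor under the third. Part (i) says that this is the only obstruction, up to the stated remainders. Bounding the differences between the accounts by the table errors gives $G(2E_c+2\gamma,\gamma,t_+)\le2E_v$, which recovers Eq. (1) up to $O(\gamma)$ (Appendix A.5). The next section shows how much that estimate gives away.

## 4 Explicit constants and rates

**Bias and noise.** Write $\xi_l^v=\hat v_l-\mathbb E\hat v_l$ and $\xi_l^c=\hat c_l-\mathbb E\hat c_l$, viewed as vectors indexed by plans. Let $\beta_l^v,\beta_l^c$ be known bounds on the absolute bias of the entries of $\hat v_l,\hat c_l$. Let $\nu_l$ bound both $\mathbb E\|\xi_l^v\|^2$ and $\mathbb E\|\xi_l^c\|^2$, in the Euclidean norm. Put $\sigma_l=\mathbb E\max_a\xi_l^v(a)$.

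**A hedged planner.** Fix a tightening $h$ and let $\mathcal F=\{a:\hat c(a)\in\mathcal B_h\}$. If $\mathcal F$ is empty, the planner abstains and earns zero. Otherwise it draws from a lottery on $\mathcal F$ whose layer marginals $p_l$ satisfy

$$\sum_l\langle\hat v_l-2\beta_l^vp_l,\ e_{a_l}-p_l\rangle\le\eta\qquad\text{for all }a\in\mathcal F, \tag{3}$$

where $e_a$ is the indicator vector of plan $a$ and $\eta\ge0$. A lottery that maximizes $\sum_l(\langle\hat v_l,p_l\rangle-\beta_l^v\|p_l\|^2)$ satisfies (3) with $\eta=0$, by first-order optimality.

**Proposition 2 (Sharp constants for any number of layers).** *The layers may be dependent, and $\alpha\ge0$. Suppose $\Pr(\max_a|\hat c(a)-c(a)|>h)\le\alpha$, and $\Pr(|\hat c(a)-c(a)|>h')\le\alpha$ for each fixed portfolio $a$. Suppose there is a comparator at margin $h+h'$.*

*(i) Upper bound. The hedged planner issues a portfolio outside the band with probability at most $\alpha$, and*

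$$V^\star(0)-\mathbb Ev(\hat a)\le\omega(h+h')+\sum_l\Bigl[2\Bigl(1-\frac1{K_l}\Bigr)\beta_l^v+\min\Bigl\{\sigma_l,\frac{\nu_l}{8\beta_l^v}\Bigr\}\Bigr]+\eta+3\alpha L. \tag{4}$$

*The minimum is read as $\sigma_l$ when $\beta_l^v=0$.*

*(ii) Lower bounds. Take any $K_l$ and $\beta_l^v\le1/2$. After adding one layer with exact values, there are fixed tables on which every randomized planner that never leaves the band has worst-case expected loss at least $\omega(2E_c)+2\sum_l(1-1/K_l)\beta_l^v$. Moreover, no planner satisfies (4) on all instances with $\sigma_l$ multiplied by a constant below $1$.*

Under the hypotheses of Eq. (1), treat the tables as fixed, let $\beta_l^v$ be the value error of layer $l$, and take $\alpha=0$ and $h=h'=E_c$. Then (4) becomes

$$\omega(2E_c)+2\sum_l(1-1/K_l)\beta_l^v+\eta,\qquad \sum_l\beta_l^v\le E_v.$$

This is strictly below (1) whenever $E_v>0$, and it closes the gap between $E_v$ and $2E_v$ for randomized planners.

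**Rates in the four-stage framework.** Suppose each piloted offer receives $n$ trajectories, integration uses $S$ draws, and costs are rounded with step $\zeta$. Let $\varepsilon_{\mathrm{syn},l}^v$ and $\varepsilon_{\mathrm{syn},l}^c$ bound the synthetic errors of layer $l$. Under the smoothness conditions that Wu et al. use for their rates, Lemma 3 gives

$$\beta_l^v=\varepsilon^v_{\mathrm{syn},l}+O(1/n),\qquad\beta_l^c=\varepsilon^c_{\mathrm{syn},l}+\zeta+O(1/n),\qquad\nu_l=O(1/n+1/S+\zeta^2). \tag{5}$$

Fix $\varepsilon^v_{\mathrm{syn},l}>0$ and take $\zeta=0$. The two sampling stages then add only $O(1/n+1/S)$ per layer to the value term of (4). In (1) they add terms of order $n^{-1/2}+S^{-1/2}$.

**The margin.** Proposition 1 extends this gain to the cost side. We return to independent layers and to the parameters of that proposition. Say that the menus have *room* $\Delta$ if, under every truth, $\min_ac(a)\le\bar b-\Delta$ and $\max_ac(a)\ge\underline b+\Delta$.

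**Corollary 1 (Sampling noise is of second order).** *Let $\hat c_l,\hat v_l$ be functions of $X_l$. Let the bounds $\beta_l^c$, $\nu_l$ and $\beta_l^v\in(0,1]$ hold under every truth. For $\Lambda>0$ put*

$$\delta=2\sum_l\beta_l^c+(1+\Lambda)\sum_l\frac{\nu_l}{2\beta_l^v}+2\gamma.$$

*If the menus have room $\delta+2L/\Lambda$, then*

$$\rho_\alpha(\delta)\le\sum_l\Bigl[2\Bigl(1-\frac1{K_l}\Bigr)\beta_l^v+\frac{\nu_l}{8\beta_l^v}\Bigr]+\gamma.$$

**Corollary 2 (No margin when every plan is piloted).** *Suppose $X_l$ contains $n\ge2$ trajectories for each plan $a$, all independent. Each has a payment and a value in $[0,1]$, with means $c_l(a)$ and $v_l(a)$. Put $K=\max_lK_l$ and $r=L\sqrt{\log K/(2(n-1))}$, and let $\Lambda>0$. If $\bar b-\underline b\ge4\gamma$ and the menus have room $r+2\gamma+L/\Lambda$, then*

$$\rho_\alpha(0)\le(1+\Lambda)(r+2\gamma).$$

When the room exceeds the error terms by a fixed multiple of $L$, the parameter $\Lambda$ can be taken constant. Corollary 2 compares the planner with $V^\star(0)$ itself and needs no growth condition on $\omega$. At $\alpha=1/L$ it allows bands of width $O(\sqrt{L\log L})$. Eq. (1) needs width at least $4E_c$, which is of order $L/\sqrt n$ when payment variances are bounded away from zero.

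## 5 Related work

The allocation problem, the margin function and the four stages are from Wu et al. (2026). Sun (2021) shows that uniform feasibility and uniform optimality can be incompatible when costs are estimated. Gupta and Rusmevichientong (2021) study optimization over many noisy items with uncertain objectives, and Moon (2025) takes an empirical Bayes approach to noisy benefits and costs.

Proposition 1 draws on two lines of work. Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) relate the minimax error of estimating one functional to pairs of nearly indistinguishable laws. Steps 1–3 of our upper bound adapt the saddle-point argument of Juditsky and Nemirovski, and the use of product priors for separable problems follows Polyanskiy and Wu. In repeated games with partial monitoring, Kohlberg (1975), Perchet (2011) and Mannor et al. (2013) characterize approachable sets through mixed actions that induce equal signal laws. The limit in part (iii) has the form of their condition, and our passage from weighted requirements to simultaneous ones goes back to Blackwell (1956). What we add is a finite-sample characterization of a single constrained decision over heterogeneous layers, where the signal laws cannot be estimated. The three-way affinity is due to Matusita (1967); Mishra et al. (2023) use such affinities for hypothesis exclusion.

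Hedging under interval uncertainty appears in Manski (2007) and Stoye (2007), and for combinatorial problems in Mastin et al. (2014). Stoye (2012) and Yata (2021) show that randomization can absorb Gaussian noise in a partially identified choice between two treatments. Proposition 2 and Corollary 1 obtain these effects under an estimated budget constraint.

## 6 Conclusion

For independent layers, one linear program under three priors determines the attainable trade-off between margin and value loss, up to the stated remainders. For any number of layers, hedging lowers the constants of the four-term bound to their sharp values and makes sampling noise in the values second order above a synthetic floor.

**Scope.** Proposition 1 excludes shocks shared across layers and is informative only when $L$ is large. Proposition 2 has neither restriction. The radii $t_+$ and $t_-$ differ, by a factor tending to $12$ at $\alpha=1/L$. The planner of Proposition 1 uses the sets $\Theta_l$, and we make no claim about its running time. As in Wu et al., all losses are relative to the given menus.

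## Appendix A. Three-prior formula: proofs

### A.1 Setting and tools

We use two standard results.

- *Hoeffding (1963).* A sum of $L$ independent variables, each confined to an interval of length one, exceeds its mean by more than $\sqrt{Lt/2}$ with probability at most $e^{-t}$.
- *Sion (1958).* Let $C,D$ be convex subsets of Euclidean spaces, with $C$ compact. If $H$ is continuous, convex on $C$ and concave on $D$, then $\min_C\sup_DH=\sup_D\min_CH$.

A prior enters (2) only through finitely many numbers: $P_l(x)$, $\mathbb E[\mathbf 1\{X_l=x\}c_l(a)]$, $\mathbb E[\mathbf 1\{X_l=x\}v_l(a)]$, $c^\circ$ and $v^\circ$. Mixing priors layer by layer mixes these numbers. We therefore regard the priors as a bounded convex subset of a Euclidean space. The rules form a compact convex set, and $c(p,\pi)$ and $v(p,\pi)$ are affine in each argument.

**Lemma 1 (Three-way affinity).** *For laws $P^0,P^1,P^2$ on a finite set, let $A=\sum_x(P^0P^1P^2)^{1/3}$.*

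*(a) $A$ is continuous, jointly concave and multiplicative over products.*

*(b) $3\log A=\inf\sum_i\log\mathbb E_{P^i}e^{f_i}$, where the infimum is over real functions with $f_0+f_1+f_2=0$.*

*(c) $\sum_x\min_iP^i(x)\ge\frac49A^3$.*

*(d) $\mathrm{TV}(P^0,P^i)^2\le-3\log A$.*

*Proof.* (a) These are properties of the geometric mean.

(b) Hölder's inequality applied to $A=\sum_x\prod_i(P^ie^{f_i})^{1/3}$ gives "$\le$". For the converse, take $e^{f_i}=(P^0P^1P^2)^{1/3}/P^i$ at points where all three masses are positive. At any other point choose $j$ with $P^j(x)=0$, put $f_j=2M$, and set the other two functions to $-M$. Each expectation tends to $A$ as $M\to\infty$.

(c) Order the three masses at each point as $m\le m'\le m''$. By Hölder's inequality, $A^3\le(\sum m)(\sum\sqrt{m'm''})^2$. Also $\sum\sqrt{m'm''}\le\frac12\sum(m'+m'')\le\frac32$.

(d) Hölder's and the Cauchy–Schwarz inequalities give $A^3\le(\sum\sqrt{P^0P^i})^2\le1-\mathrm{TV}(P^0,P^i)^2$. Finally, $1-A^3\le-3\log A$. ∎

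Thus $d$ is convex, and continuous as a map into $[0,\infty]$. By (d) and the Cauchy–Schwarz inequality,

$$\sum_l\mathrm{TV}(P_l^0,P_l^i)\le\sqrt{3L\,d(\boldsymbol\pi)}. \tag{6}$$

The right side is at most $\gamma$ when $d\le t_+$.

### A.2 Proof of Proposition 1(i)

Write $t=t_+$ and $G=G(\delta,\gamma,t)$. If $G=+\infty$ there is nothing to prove. If $G=-\infty$, no truth has a comparator, and always abstaining attains every $\rho$. Otherwise $|G|\le L$.

Let $\Pi_0$ be the set of priors with $c^\circ\in\mathcal B_\delta$, let $\Pi_1=\Pi_2$ be the set of all priors, and put $\Pi=\Pi_0\times\Pi_1\times\Pi_2$. The program $W_\gamma$ is feasible at a triple $(\pi,\pi,\pi)\in\Pi$. Hence $b_1=\min\{\bar b-\gamma,L\}$ and $b_2=\max\{\underline b+\gamma,0\}$ lie in $[0,L]$. Define three slacks, all in $[-2L,2L]$:

$$\ell_0(p,\pi)=v(p,\pi)-v^\circ(\pi)+G,\qquad\ell_1(p,\pi)=b_1-c(p,\pi),\qquad\ell_2(p,\pi)=c(p,\pi)-b_2.$$

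By (2), each $\boldsymbol\pi\in\Pi$ with $d\le t$ has a rule with $\ell_i(p,\pi^i)\ge0$ for all $i$. In Steps 1–3, fix weights $w=(w_0,w_1,w_2)$ in $\mathcal W=\{1,\dots,7L\}^3$.

*Step 1: a price for separation.* The function $\psi(\boldsymbol\pi)=\max_p\sum_iw_i\ell_i(p,\pi^i)$ is bounded, continuous and convex. So $u\mapsto\inf\{\psi(\boldsymbol\pi):\boldsymbol\pi\in\Pi,\ d\le u\}$ is finite, convex and nonincreasing on $[0,\infty)$. It is nonnegative at $t>0$. A subgradient there gives $\mu_0\ge0$ with $\psi+3\mu_0(d-t)\ge0$ whenever $d<\infty$. With $\mu=\mu_0+1/(6t)>0$,

$$\psi+3\mu d\ge3\mu t-\tfrac12$$

on all of $\Pi$. By continuity the inequality also holds on the closure of $\Pi$, which is compact.

*Step 2: one rule and three scores.* Consider real functions $f_{i,l}$ of $X_l$ with $f_{0,l}+f_{1,l}+f_{2,l}=0$. Put

$$\Psi(f_i,\pi)=\sum_l\log\mathbb E_{\pi}e^{f_{i,l}(X_l)},\qquad H=\sum_i\bigl[w_i\ell_i(p,\pi^i)-\mu\Psi(f_i,\pi^i)\bigr].$$

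The function $H$ is continuous, concave in $(p,f)$ and convex in $\boldsymbol\pi$. By Lemma 1(b), $\sup_{p,f}H=\psi+3\mu d$. The minimax theorem therefore gives a rule $p_w$ and functions $f$ with $H\ge3\mu t-1$ on $\Pi$. Since $\Pi$ is a product, the finite numbers

$$C_i=\inf_{\pi\in\Pi_i}\bigl[w_i\ell_i(p_w,\pi)-\mu\Psi(f_i,\pi)\bigr]$$

satisfy $C_0+C_1+C_2\ge3\mu t-1$.

*Step 3: certificates.* From the data compute $F_i=\sum_lf_{i,l}(X_l)$ and

$$Y_{w,i}=\max\Bigl\{-2L,\ \frac{C_i+\mu(F_i-t)}{w_i}\Bigr\}.$$

Because $F_0+F_1+F_2=0$, every outcome of the data satisfies

$$\langle w,Y_w\rangle\ge-1. \tag{7}$$

Identify a truth $\theta$ with a point prior. If it has a comparator, let its reference portfolio attain $V^\star(\delta)$, so that $\theta\in\Pi_0$. In every case $\theta\in\Pi_1=\Pi_2$. By independence and Markov's inequality, $F_i-t\le\Psi(f_i,\theta)$ except with probability $e^{-t}$. When this holds and $\theta\in\Pi_i$, the definition of $C_i$ gives

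$$Y_{w,i}\le\ell_i(p_w,\theta). \tag{8}$$

*Step 4: the planner.* The planner looks for a probability vector $q$ on $\mathcal W$ with $\sum_wq_wY_{w,i}\ge-1$ for $i=0,1,2$. It abstains if there is none. Otherwise it draws each $\hat a_l$ independently from $\sum_wq_wp_{w,l}(\cdot\mid X_l)$.

*Step 5: issued portfolios meet the requirements.* Fix $i$ and a truth $\theta\in\Pi_i$, and put $\tau=\sqrt{Lt/2}$. Let $\ell_i(a)$ be the true slack of a portfolio $a$. Let $S_{w,i}$ be the conditional mean of $\ell_i(a)$ given $X$, when $a$ is drawn from $p_w$.

Up to a constant, $S_{w,i}$ is a sum of $L$ independent terms of range at most one, and its mean is $\ell_i(p_w,\theta)$. Given $X$, the slack $\ell_i(\hat a)$ is also such a sum, with mean $\sum_wq_wS_{w,i}$. So, outside an event of probability at most $(2|\mathcal W|+1)e^{-t}$, inequality (8) holds for all $w$ and any issued portfolio satisfies

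$$\ell_i(\hat a)\ge\sum_wq_wS_{w,i}-\tau\ge\sum_wq_w\ell_i(p_w,\theta)-2\tau\ge-1-2\tau\ge-\gamma.$$

The exceptional events have total probability at most $3(686L^3+1)e^{-t}\le\alpha$. For $i=1,2$ the conclusion is $c(\hat a)\in\mathcal B$. For $i=0$ it is $v(\hat a)\ge V^\star(\delta)-G-\gamma$.

*Step 6: a portfolio is issued.* Suppose $\theta$ has a comparator and no exceptional event occurs. By (8), $|Y_{w,i}|\le2L$ for all $w$ and $i$. Given a probability vector $y\in\mathbb R^3$, take $w_i=\max\{1,\lceil7Ly_i\rceil\}$. Then $|w_i-7Ly_i|\le1$, and (7) gives

$$7L\langle y,Y_w\rangle\ge-1-6L\ge-7L.$$

Thus $\min_y\max_w\langle y,Y_w\rangle\ge-1$, and the minimax theorem supplies $q$. The planner attains $(\delta,G+\gamma)$. ∎

### A.3 Proof of Proposition 1(ii)

Let a planner attain $(\delta,\rho)$. Suppose, for a contradiction, that some triple has

$$c^\circ(\pi^0)\in\mathcal B_{\delta+\gamma},\qquad d(\boldsymbol\pi)\le t_-,\qquad v^\circ(\pi^0)-W_{-\gamma}(\boldsymbol\pi)>\rho+\gamma.$$

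Now put $\tau=\sqrt{(L/2)\log(1/\alpha)}$, so that $\gamma\ge4\sqrt2\,\tau$. Define payoffs and targets by

$$(u_0,u_1,u_2)=(v,-c,c),\qquad(y_0,y_1,y_2)=(v^\circ(\pi^0)-\rho,\ -\bar b,\ \underline b).$$

*Step 1: separating weights.* No rule has $u_i(p,\pi^i)\ge y_i-\gamma$ for all $i$. By compactness and the minimax theorem, there is a probability vector $w$ with

$$\max_p\sum_iw_iu_i(p,\pi^i)<\langle w,y\rangle-\gamma.$$

*Step 2: a bound on all portfolios.* Let $\bar u_{i,l}(a\mid x)$ be the posterior mean under $\pi^i$ of the payoff $u_i$ of plan $a$ in layer $l$, given $X_l=x$. Set it to zero if $P_l^i(x)=0$. Write $\bar u_i$ for the sum over layers, and put

$$Z(x)=\sum_l\max_{a\in\mathcal A_l}\sum_iw_i\bar u_{i,l}(a\mid x_l).$$

Each summand lies in $[-w_1,w_0+w_2]$, an interval of length one. Apply Step 1 to the rule that picks the maximizers. In the term with index $i$, changing the data laws from $P_l^i$ to $P_l^0$ changes the expectation by at most $\sqrt{3Lt_-}\le\sqrt2\,\tau$, by (6). Hence

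$$\mathbb E_{\pi^0}Z<\langle w,y\rangle-\gamma+\sqrt2\,\tau. \tag{9}$$

*Step 3: three unlikely events.* Let $Q^i$ be the joint law of $X$ and the planner's output under $\pi^i$. Given both, the truths of the layers are independent and follow their posteriors. So $u_i(\hat a)$ deviates from $\bar u_i(\hat a\mid X)$ by more than $\tau$ in a given direction with probability at most $\alpha$.

For $i=1,2$, let $B_i$ be the event that a portfolio is issued and $\bar u_i(\hat a\mid X)<y_i-\tau$. On $B_i$, either such a deviation occurs or the spend leaves the band. Thus $Q^i(B_i)\le2\alpha$.

Let $B_0$ be the event that the planner abstains, or $\bar u_0(\hat a\mid X)<y_0-2\tau$, or $Z>\mathbb E_{\pi^0}Z+\tau$. Under $\pi^0$, except with probability $3\alpha$, the reference portfolio has $c(a^\circ)\in\mathcal B_\delta$ and $v(a^\circ)\ge v^\circ(\pi^0)-\tau$. Except with a further probability $\alpha$, the planner then issues a portfolio with $v(\hat a)\ge y_0-\tau$. The posterior deviation and the deviation of $Z$ each add $\alpha$. Thus $Q^0(B_0)\le6\alpha$.

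*Step 4: conclusion.* The output has the same conditional law given $X$ under all three priors. By Lemma 1(a,c),

$$\sum\min_iQ^i\ge\tfrac49e^{-3t_-}=\tfrac{92}9\alpha>10\alpha\ge\sum_iQ^i(B_i).$$

So some pair $(x,\hat a)$ lies outside $B_0\cup B_1\cup B_2$. At this pair, by (9),

$$\langle w,y\rangle-2\tau\le\sum_iw_i\bar u_i(\hat a\mid x)\le Z(x)<\langle w,y\rangle-\gamma+(1+\sqrt2)\tau.$$

This forces $\gamma<(3+\sqrt2)\tau$, contradicting $\gamma\ge4\sqrt2\,\tau$. ∎

### A.4 Proof of Proposition 1(iii)

*Step 1: averaging over layers.* We claim that $G(L\delta,Ls,t)=L\,g(\delta,s,t/L)$.

Given an $L$-layer triple, average each of its priors over the layers. By convexity the resulting one-layer triple has separation at most $t/L$. A rule feasible for it, repeated in every layer, is feasible for the original triple and has $L$ times the value. This gives "$\le$". For "$\ge$", repeat a one-layer triple in every layer and average any feasible rule over the layers.

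*Step 2: the lower limit.* The function $g$ is nonincreasing in its first argument and nondecreasing in the others, so $\varphi$ is nondecreasing. Fix $s>0$. Since $\gamma/L\to0$, part (ii) gives $\rho_\alpha(L\delta)/L\ge\varphi(-s)-\gamma/L$ for large $L$.

*Step 3: the upper limit.* By part (i) it suffices to bound $R=\limsup g(\delta,\gamma/L,t_+/L)$, which we may assume exceeds $-\infty$. Along a subsequence, choose admissible one-layer triples whose gaps tend to $R$. The priors form the convex hull of a compact set, so we may assume that the triples converge. The limit has $d=0$ and $c^\circ(\pi^0)\in\mathcal B_\delta$.

Let $s>0$ and $\varphi(s)<\infty$. The limit triple has a rule that is feasible at tightening $s$ and has gap at most $\varphi(s)$. For large $L$, this rule is feasible for the chosen triples at tightening $\gamma/L$. Hence $R\le\varphi(s)$. ∎

### A.5 The remainder and the four-term bound

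*The order of the remainder.* Take no data and a wide band around zero. Give each layer two free plans whose values are $(1,0)$ or $(0,1)$. Then $G=L/2$, attained by the uniform prior with the better plan as reference. Under this prior the loss of any issued portfolio is $\mathrm{Bin}(L,\frac12)$. So $\rho_\alpha(0)$ is at least the upper $\alpha$-quantile of that law, which is $L/2+\Theta(\sqrt{L\log L})$ at $\alpha=1/L$.

*Recovering Eq. (1).* Let the tables of layer $l$ be functions of $X_l$, with total errors at most $E_c,E_v$ under every truth. Given a triple with $d\le t_+$, let $p_l(\cdot\mid x)$ be the posterior law of $a_l^\circ$ under $\pi^0$, defined arbitrarily where $P_l^0(x)=0$. Under $\pi^0$, this rule and the reference portfolio have the same expected table cost and table value. Therefore $v^\circ(\pi^0)-v(p,\pi^0)\le2E_v$. By (6), also $|c(p,\pi^i)-c^\circ(\pi^0)|\le2E_c+\gamma$. Thus $G(2E_c+2\gamma,\gamma,t_+)\le2E_v$.

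## Appendix B. Sharp constants and stage rates: proofs

**Lemma 2 (One layer).** *Let $\hat v=v+z+\xi\in\mathbb R^K$ with $\|z\|_\infty\le\beta$, and let $\bar e$ be the uniform probability vector. Put*

$$N=\min\bigl\{\max_a\xi(a)-\langle\xi,\bar e\rangle,\ \|\xi\|^2/(8\beta)\bigr\}\ge0,$$

*omitting the second entry if $\beta=0$. For every probability vector $p$ and every plan $a$,*

$$\langle v,e_a-p\rangle\le\langle\hat v-2\beta p,e_a-p\rangle+2\beta(1-1/K)+N+\langle\xi,\bar e-e_a\rangle.$$

*Proof.* Since $\|e_a-p\|_1=2(1-p(a))$,

$$\begin{aligned}\langle v,e_a-p\rangle-\langle\hat v-2\beta p,e_a-p\rangle&=2\beta\bigl(p(a)-\|p\|^2\bigr)-\langle z+\xi,e_a-p\rangle\\&\le2\beta(1-\|p\|^2)+\langle\xi,p-\bar e\rangle+\langle\xi,\bar e-e_a\rangle.\end{aligned}$$

Now use $\|p\|^2=1/K+\|p-\bar e\|^2$. The remaining term $\langle\xi,p-\bar e\rangle-2\beta\|p-\bar e\|^2$ is at most $N$, as one sees by dropping the square or by completing it. ∎

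### B.1 Proof of Proposition 2

**(i) Upper bound.** Except with probability $\alpha$, every member of $\mathcal F$ has true spend in $\mathcal B$. Let $a^\circ$ attain $V^\star(h+h')$. Then $a^\circ\in\mathcal F$ except with probability $\alpha$. With $N_l$ from Lemma 2, put

$$T=\eta+\sum_l\bigl[2\beta_l^v(1-1/K_l)+N_l+\langle\xi_l^v,\bar e-e_{a_l^\circ}\rangle\bigr].$$

Condition on the tables. If $a^\circ\in\mathcal F$, then (3) and Lemma 2 bound the conditional mean of $v(a^\circ)-v(\hat a)$ by $T$. Otherwise that mean is at most $L\le T+3L$, because $T\ge-2L$. Take expectations and use $\mathbb E\xi_l^v=0$. Adding $V^\star(0)-v(a^\circ)=\omega(h+h')$ gives (4).

**(ii) Lower bounds.**

*Step 1: systematic error.* The added layer is the one used by Wu et al. Take $\mathcal B=[0,\frac34]$ and $E_c=\frac18$. One plan has exact cost $\frac38$ and value $0$. The other has value $1$, table cost $\frac34$, and true cost either $\frac58$ or $\frac78$. A planner that never leaves the band never selects the second plan. When its cost is $\frac58$, this loses $\omega(2E_c)=1$.

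In each other layer all plans are free and have table value $\beta_l^v$. One plan, chosen uniformly and independently across layers, has true value $2\beta_l^v$, and the rest have value $0$. Any planner earns at most $2\beta_l^v/K_l$ there on average. Some truth therefore gives the stated loss.

*Step 2: sampling error.* Take one layer with $K$ free plans and one Bernoulli observation per plan, used as its table value. A uniformly chosen plan has mean $1$, and the others have mean $\frac12$. Then $\beta^v=0$ and $\sigma\le\frac12$. Given the data, the best plan is uniform among those showing $1$. It is selected with probability at most

$$\mathbb E\frac1{1+\mathrm{Bin}(K-1,\frac12)}\le\frac2K.$$

The average loss is at least $\frac12-\frac1K\ge(1-\frac2K)\sigma$. Let $K\to\infty$. ∎

### B.2 Bias and variance of the four stages

In Wu et al. (2026), the law at a piloted offer is the exponential tilt $p_0e^{\lambda^\top\phi}$ of a base $p_0$, normalized and fitted to the pilot mean of the features $\phi$. Other offers interpolate $\lambda$ linearly. The synthetic tables use population moments in place of pilot means.

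**Lemma 3 (Stage rates).** *Let the trajectory space be finite, the base fixed with full support, the features not contained in a hyperplane, and the integrands fixed. Let the pilot trajectories and the integration draws be independent samples from their respective laws. Let the population moments range over a compact subset of the interior of the feature hull. If a fit does not exist, use any fixed law. Then (5) holds, with constants that depend only on the layer's model.*

*Proof.* Each moment-matched entry is a function $T(\hat m)\in[0,1]$ of the layer's pilot means, and the synthetic entry is $T(m^\star)$. The moment map of the tilt family has a smooth inverse on the interior of the hull, so $T$ is smooth there. Taylor's theorem on a ball of fixed radius, and boundedness outside it, give

$$|T(\hat m)-T(m^\star)-\langle\nabla T(m^\star),\hat m-m^\star\rangle|\le C\|\hat m-m^\star\|^2,\qquad|T(\hat m)-T(m^\star)|\le C\|\hat m-m^\star\|.$$

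Since $\mathbb E\hat m=m^\star$ and $\mathbb E\|\hat m-m^\star\|^2=O(1/n)$, this stage has bias and variance $O(1/n)$. The draws are conditionally unbiased and add variance at most $1/(4S)$ per entry. Rounding moves each cost by at most $\zeta$ and leaves values unchanged. ∎

## Appendix C. Proofs of the corollaries

In both proofs we fix a triple with $d\le t_+$ and $c^\circ(\pi^0)\in\mathcal B_\delta$, bound its gap, and apply Proposition 1(i).

### C.1 Proof of Corollary 1

Put $\beta^c=\sum_l\beta_l^c$, $\chi=(1+\Lambda)\sum_l\nu_l/(2\beta_l^v)$ and $h=\delta-\beta^c=\beta^c+\chi+2\gamma$.

*Step 1: a smooth rule.* For $|\lambda|\le\Lambda$, let $p_l^\lambda$ maximize $\langle\hat v_l-\lambda\hat c_l,p\rangle-\beta_l^v\|p\|^2$ over the simplex. It is the Euclidean projection of $(\hat v_l-\lambda\hat c_l)/(2\beta_l^v)$ onto the simplex. Under any truth, compare it with the projection formed from the mean tables, which is not random. Projection is 1-Lipschitz and $\xi_l^c$ is centred, so

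$$|\mathbb E\langle\xi_l^c,p_l^\lambda\rangle|\le\frac{\mathbb E\bigl[\|\xi_l^c\|\,\|\xi_l^v-\lambda\xi_l^c\|\bigr]}{2\beta_l^v}\le\frac{(1+\Lambda)\nu_l}{2\beta_l^v}.$$

Let $y(\lambda)=\sum_l\mathbb E_{\pi^0}\langle\hat c_l,p_l^\lambda\rangle$, which is continuous in $\lambda$. With (6) we obtain $|c(p^\lambda,\pi^i)-y(\lambda)|\le\beta^c+\chi+\gamma$. Hence $p^\lambda$ is feasible for $W_\gamma$ whenever $y(\lambda)\in\mathcal B_h$.

*Step 2: the price.* Comparing $p_l^\Lambda$ with any single plan $a$ gives $\langle\hat c_l,p_l^\Lambda\rangle\le\hat c_l(a)+2/\Lambda$. Take $a$ to be the truly cheapest plan. The room assumption then gives $y(\Lambda)\le\bar b-\delta+\beta^c=\bar b-h$. Likewise $y(-\Lambda)\ge\underline b+h$.

The interval $\mathcal B_h\supseteq\mathcal B_\delta$ is nonempty. By continuity we can choose $\lambda$ in one of three ways: $\lambda=0$ with $y(0)\in\mathcal B_h$; $\lambda>0$ with $y(\lambda)=\bar b-h$; or $\lambda<0$ with $y(\lambda)=\underline b+h$. Since $\mathbb E_{\pi^0}\hat c(a^\circ)\in\mathcal B_h$, in each case

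$$\lambda\bigl(\mathbb E_{\pi^0}\hat c(a^\circ)-y(\lambda)\bigr)\le0.$$

*Step 3: the value.* First-order optimality gives

$$\langle\hat v_l-2\beta_l^vp_l^\lambda,\ e_{a_l^\circ}-p_l^\lambda\rangle\le\lambda\langle\hat c_l,\ e_{a_l^\circ}-p_l^\lambda\rangle.$$

By Step 2, the sum of the right sides has nonpositive mean under $\pi^0$. The noise $\xi_l^v$ is centred given $(\theta_l,a_l^\circ)$. Lemma 2 therefore yields

$$v^\circ(\pi^0)-v(p^\lambda,\pi^0)\le\sum_l\Bigl[2\Bigl(1-\frac1{K_l}\Bigr)\beta_l^v+\frac{\nu_l}{8\beta_l^v}\Bigr].\qquad∎$$

### C.2 Proof of Corollary 2

*Step 1: one held-out trajectory.* Here $\delta=0$. Restrict attention to rules that use only the first $n-1$ trajectories of each plan, and let $\tilde c_l$ list the payments of the last ones. Under every prior, $\mathbb E\langle c_l,p_l\rangle=\mathbb E\langle\tilde c_l,p_l\rangle$, and $\langle\tilde c_l,p_l\rangle\in[0,1]$ is a function of $X_l$. By (6), $|c(p,\pi^i)-c(p,\pi^0)|\le\gamma$. Every such rule with $c(p,\pi^0)\in\mathcal B_{2\gamma}$ is therefore feasible. The minimax theorem gives

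$$W_\gamma\ge\inf_{\lambda\in\mathbb R}D(\lambda),\qquad D(\lambda)=\max_p\bigl[v(p,\pi^0)-\lambda c(p,\pi^0)\bigr]+\max_{y\in\mathcal B_{2\gamma}}\lambda y.$$

*Step 2: the greedy rule.* In each layer choose the plan with the largest sample mean of value minus $\lambda$ times payment. By Hoeffding's lemma, each centred sample mean is sub-Gaussian with variance proxy $(1+|\lambda|)^2/(4(n-1))$. The expected maximum of at most $K$ of them is at most $(1+|\lambda|)r/L$. So, for any portfolio $a$ determined by $(\theta,a^\circ)$,

$$D(\lambda)\ge\mathbb E_{\pi^0}[v(a)-\lambda c(a)]-(1+|\lambda|)r+\max_{y\in\mathcal B_{2\gamma}}\lambda y.$$

*Step 3: small and large prices.* For $|\lambda|\le\Lambda$, take $a=a^\circ$. This gives $D(\lambda)\ge v^\circ(\pi^0)-(1+\Lambda)r-2\Lambda\gamma$.

For $\lambda>\Lambda$ take the cheapest portfolio, and for $\lambda<-\Lambda$ the most expensive. The room assumption gives $D(\lambda)\ge|\lambda|L/\Lambda-r\ge v^\circ(\pi^0)-r$.

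Hence $G(0,\gamma,t_+)\le(1+\Lambda)r+2\Lambda\gamma$, and Proposition 1(i) completes the proof. ∎
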